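# A (7/5 + ε)-Approximation for Graph Clustering with Bounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of turning a graph into a disjoint union of cliques with at most $p$ vertices each by the fewest edge insertions and deletions. Il'ev, Il'eva, and Navrotskaya obtained the performance guarantee $\lfloor (p-1)^2/2\rfloor+1$, and the best published guarantee for arbitrary $p$ is $356/203+\varepsilon\approx1.7537+\varepsilon$. We give a randomized polynomial time algorithm with expected guarantee $7/5+\varepsilon$ when $p$ is part of the input, and a deterministic polynomial time algorithm with guarantee $7/5$ for every fixed $p$. The proofs use no computer verification.

**Keywords:** *graph clustering, cluster editing, bounded cluster size, approximation algorithm, performance guarantee*

## INTRODUCTION

In graph clustering, the vertices of a graph represent objects and the edges record which objects are similar. A partition of the vertices is charged for each edge between two clusters and for each missing edge inside a cluster. We study the version in which no cluster may have more than $p$ vertices. The strongest rounding procedures for the unconstrained problem add vertices to the clusters proposed by a linear program, so they do not respect such a bound.

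Section 1 gives the definitions and reviews the unconstrained problem. Section 2 states the problem with bounded cluster sizes, describes earlier results, and lists the sources of our methods. In Section 3 we prove an inequality for triples of vertices and derive two algorithms from it. The first has guarantee $7/5$ for fixed $p$ (Theorem 3). The second has guarantee $7/5+\varepsilon$, and the exponent in its running time does not depend on $p$ (Theorem 4).

## 1. DEFINITIONS. KNOWN RESULTS FOR THE UNCONSTRAINED PROBLEM

All graphs are finite and simple. A *cluster graph* is a disjoint union of complete graphs, whose vertex sets are its *clusters*. Following [1], we write $\mathcal M(V)$ for the set of cluster graphs on $V$, and we put $d(G_1,G_2)=|E_1\,\Delta\,E_2|$ for $G_1=(V,E_1)$ and $G_2=(V,E_2)$. The pairs in $E_1\,\Delta\,E_2$ are called *disagreements*.

**Problem $\mathbf A$.** For a graph $G=(V,E)$, minimize $d(G,M)$ over $M\in\mathcal M(V)$.

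This problem is also known as Correlation Clustering [2] and as Cluster Editing. It is APX-hard [3]. Ailon, Charikar, and Newman [4] introduced pivot algorithms and their analysis by triples of vertices, and obtained the guarantee $2.5$. The Sherali–Adams hierarchy led to $1.994+\varepsilon$ [5] and then to $1.73+\varepsilon$ [6].

Cao et al. [7] reached $1.485+\varepsilon$ with the *cluster LP*, which has a variable for each possible cluster. García-Soriano and Schohn [8] improved this to $1.3865+\varepsilon$. Azizeddin and Kipouridis [9] showed that the integrality gap of the cluster LP is $4/3$ and obtained a guarantee slightly below $4/3$. The last three analyses are computer-assisted.

## 2. THE PROBLEM WITH BOUNDED CLUSTER SIZES

Let $\mathcal M^{1,p}(V)$ consist of the graphs in $\mathcal M(V)$ whose clusters have at most $p$ vertices.

**Problem $\mathbf A^{1,p}$.** For an $n$-vertex graph $G=(V,E)$ and an integer $p$ with $2\le p\le n$, minimize $d(G,M)$ over $M\in\mathcal M^{1,p}(V)$.

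We denote an optimal solution by $M^*$. The problem is NP-hard for every fixed $p\ge3$ (see [1]). Our starting point is the main theorem of Il'ev, Il'eva, and Navrotskaya.

**Theorem 1** [1]. *Problem $\mathbf A^{1,p}$ has a polynomial time algorithm with performance guarantee $\lfloor (p-1)^2/2\rfloor+1$.*

Guarantees independent of $p$ were obtained by Puleo and Milenkovic [10], who proved $6$, and by Ji et al. [11], who proved $5.37$. Kononov and Il'ev obtained $3/2$ for $p=3$ and $13/7$ for $p=4$ (see [12] and the overview in [13]). The closest earlier result is due to Ma et al.

**Theorem 2** [13]. *For every fixed $\varepsilon>0$, Problem $\mathbf A^{1,p}$ with $p$ in the input has a randomized algorithm with expected polynomial running time and expected guarantee $356/203+\varepsilon$.*

The pivot procedure of [13] creates oversized clusters and then splits them. Our algorithms never create an oversized cluster.

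Several ingredients come from earlier work.

- We compare the cost of a cluster with the fractional cost of the pairs that it removes, as in [4–7].
- Covariance constraints appear in [7], and a certificate consisting of explicit variances appears in [8]. Greedy removal of a good cluster is suggested in [8, Remark 3.1].
- Inequalities expressing that no move of a vertex is profitable are used in the triple analysis of [9].
- In Section 3.3 we use conditioning to reduce correlations [14, 15], pipage rounding [16], and a simple form of the localization in [6, 8]. We obtain a distribution from the ellipsoid method as in [17].

The two main new steps are the inequality of Lemma 1 and the game argument of Lemma 6. The latter allows us to impose properties of an optimal solution afresh after each cluster is removed, although removing vertices does not preserve these properties.

## 3. APPROXIMATION ALGORITHMS FOR PROBLEM $\mathbf A^{1,p}$

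Both algorithms keep a set $W$ of unclustered vertices. They repeatedly choose a *feasible* set, that is, a nonempty $T\subseteq W$ with $|T|\le p$, make it a cluster, and delete it from $W$. All notation for one iteration refers to the induced graph $G[W]$.

Let $c(T)$ be the number of edges between $T$ and $W\setminus T$ plus the number of nonadjacent pairs inside $T$. The sum of $c(T)$ over all iterations equals $d(G,M)$ for the resulting graph $M$.

Put $\sigma_{uv}=1$ if $uv\in E$ or $u=v$, and $\sigma_{uv}=-1$ otherwise. Given symmetric numbers $y_{uv}\in[0,1]$ with $y_{uu}=1$, define

$$
\ell_{uv}=\begin{cases}1-y_{uv},&\sigma_{uv}=1,\\ y_{uv},&\sigma_{uv}=-1,\end{cases}
\qquad
b_y(T)=\sum_{\{v,w\}\subseteq W:\ \{v,w\}\cap T\ne\varnothing}\ell_{vw}.
$$

If $y$ is the indicator of lying in a common cluster of some partition, then $b_y(T)$ counts the disagreements of that partition which meet $T$.

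Throughout, $\eta=1/7$ and $\gamma=3-\eta=20/7$, so that $4/\gamma=7/5$. Put

$$\Phi(T)=4b_y(T)-\gamma c(T).$$

We identify $T$ with its indicator vector $X$. Then $\Phi$ is the multilinear polynomial

$$
\Phi(X)=\sum_{\{v,w\}\subseteq W,\ v\ne w}\bigl(A_{vw}(X_v+X_w)+B_{vw}X_vX_w\bigr),\tag{1}
$$

where

$$
(A_{vw},B_{vw})=\begin{cases}(4\ell_{vw}-\gamma,\ 2\gamma-4\ell_{vw}),&\sigma_{vw}=1,\\ (4\ell_{vw},\ -\gamma-4\ell_{vw}),&\sigma_{vw}=-1.\end{cases}
$$

In particular, $|B_{vw}|<8$.

### 3.1. An Inequality for Triples

To a pair with sign $\sigma$ and value $y$ we assign the weights

$$
(f,g)=\begin{cases}(\min\{2,\,3-2y\},\ 0),&\sigma=1,\\ (-1,\ 2(1-y)),&\sigma=-1.\end{cases}
$$

For $\sigma=1$ we have $1\le f\le2$ and $yf\le9/8<1+\eta$.

Consider three pairs with signs $\sigma_i$, values $y_i$, and weights $f_i,g_i$, together with a number $t$. In what follows, $\{i,j,k\}=\{1,2,3\}$. Put $C_i=t-y_jy_k$ and

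$$
\varphi_i=\begin{cases}4(1-y_i)(y_j+y_k-t)-\gamma(y_j+y_k-2t),&\sigma_i=1,\\ 4y_i(y_j+y_k-t)-\gamma t,&\sigma_i=-1.\end{cases}
$$

**Lemma 1.** *If $0\le t\le\min_i y_i$ and $y_1+y_2+y_3-2t\le1$, then*

$$F:=\sum_{i=1}^3\bigl(\varphi_i-f_jf_kC_i-t\,g_i(\sigma_j+\sigma_k)\bigr)\ge0.$$

*Proof.* The hypotheses imply $y_i\le1$ and $t\ge y_j+y_k-1$. We distinguish cases by the number of positive signs.

**Case 1: no positive sign.** Here

$$F=9(y_1y_2+y_2y_3+y_3y_1)-8t(y_1+y_2+y_3)+3\eta t.$$

This is nonnegative because every $y_i\ge t$.

**Case 2: only $\sigma_1$ is positive.** Write $(y_1,y_2,y_3)=(y,a,b)$. Expansion gives

$$F=(1+\eta-yf_1)(a+b)+9ab-4t(a+b)+t(2f_1+4y-5).$$

Since $t(a+b)\le2ab$ and $a+b\ge2t$, we get

$$F\ge t\bigl(2f_1(1-y)+4y-3+2\eta\bigr).$$

The last factor equals $1+2\eta$ for $y\le1/2$. For $y\ge1/2$ it is at least $2y-1+2\eta>0$.

**Case 3: only $\sigma_1$ is negative.** Write $(y_1,y_2,y_3)=(y,a,b)$, where we may assume $a\le b$. Expansion gives

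$$
\begin{aligned}
F={}&(1+\eta)(a+b)-(8-f_2f_3)ab+y(2+2\eta-af_2-bf_3)\\
&+t\bigl(4(a+b)-2-3\eta-(f_2-1)(f_3-1)\bigr).
\end{aligned}
$$

The coefficient of $y$ is positive and $y\ge t$. Hence

$$F\ge(1+\eta)(a+b)-(8-f_2f_3)ab+t(K-\eta),\tag{2}$$

where $K=a(4-f_2)+b(4-f_3)-(f_2-1)(f_3-1)$. Recall that $\max\{0,a+b-1\}\le t\le a$.

*Case 3a: $b\le1/2$.* Now $f_2=f_3=2$ and $K=2a+2b-1$. The right side of (2) is affine in $t$. At $t=0$ it equals $(1+\eta)(a+b)-4ab\ge0$. At $t=a$ it equals $(1+\eta)b-2ab+2a^2\ge0$.

*Case 3b: $a\le1/2\le b$.* Put $x=1-b$. Then $K=2a+(1-2x)(3-x)\ge0$. Using $\eta t\le\eta a$ in (2), we obtain

$$F\ge a+(1+\eta)(1-x)-(6-4x)(1-x)a+K\max\{0,a-x\}.$$

On $0\le a\le x$ the right side is affine in $a$, and it is positive at $a=0$. So it suffices to bound it for $a\ge x$. With $e=1/2-a$ and $r=1-2x\ge0$, it then equals

$$
(2e^2-xre)+\Bigl(\frac1{14}-\frac{3r}7+\frac{3r^2}4\Bigr)+\frac{r^3}4 .
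$$

Since $0\le xr\le1/8$, the first bracket is at least $-1/512$. The minimum of the second bracket is $1/98$. Thus the sum is positive.

*Case 3c: $a\ge1/2$.* Put $s=2-a-b\in[0,1]$ and $P=(1-a)(1-b)\le s^2/4$. Then $K=6-5s+2s^2-8P\ge1$, so we may replace $t$ by $1-s$ in (2). This gives

$$F\ge1+\eta-s(1-s)(3-2s)-(11-6s)P+4P^2.$$

The right side decreases in $P$ on $[0,1/4]$. Substituting $P=s^2/4$, we get

$$F\ge\frac87-3s+2s^2+\frac{s^2(1-s)^2}4\ge\frac87-\frac98>0.$$

**Case 4: all signs are positive.** Put

$$\rho_i=2y_i-1,\qquad r_i=\max\{\rho_i,0\},\qquad s_i=r_i-\rho_i,$$

$$\kappa_i=y_j+y_k-2t\ge0,\qquad q=1-y_1-y_2-y_3+2t\ge0.$$

Then $f_i=2-r_i$. Let $w_i=4-f_jf_k=2r_j+2r_k-r_jr_k$. Since $\varphi_i-2(C_j+C_k)=(\eta-\rho_i)\kappa_i$, we have

$$F=\sum_i(\eta-\rho_i)\kappa_i+\sum_iw_iC_i,\tag{3}$$

where

$$\kappa_i=\frac{1-\rho_i}2-q,\qquad C_i=\frac{\rho_i-\rho_j\rho_k}4+\frac q2 .$$

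If all $r_i$ vanish, then (3) is nonnegative. Otherwise $\kappa_i\ge0$ for an index with $r_i>0$ gives $q\le1/2$.

Regard (3) as a function of $\rho_1,\rho_2,\rho_3,q$, and let $F_0$ be its value at $r_1,r_2,r_3,q$. Using $r_is_i=0$, we find

$$F-F_0=\sum_is_i\Bigl(\kappa_i+\frac\eta2-\frac{w_i}4+\frac{r_j^2+r_k^2}2\Bigr).$$

Suppose $s_i>0$. Then $\kappa_i\ge r_j/2$. Indeed, this is clear for $r_j=0$, and otherwise $\kappa_i-\kappa_j=(r_j+s_i)/2$. Likewise $\kappa_i\ge r_k/2$, so $\kappa_i\ge(r_j+r_k)/4$. The factor multiplying $s_i$ is therefore at least

$$\frac\eta2+\Bigl(\frac{r_j^2}2-\frac{r_j}4\Bigr)+\Bigl(\frac{r_k^2}2-\frac{r_k}4\Bigr)\ge\frac1{14}-\frac1{16}>0.$$

Thus $F\ge F_0$.

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials of $r_1,r_2,r_3\in[0,1]$. Note that $e_2\le e_1$. Expansion gives $4F_0=H+2q\Lambda$, where

$$H=6\eta-2(1+\eta)e_1+2e_1^2-2e_1e_2+e_2^2+(3-2e_1)e_3,\qquad \Lambda=6e_1-e_2-6\eta.$$

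If $\Lambda<0$, then $e_1<1$, and $q\le1/2$ yields

$$4F_0\ge H+\Lambda=(4-2\eta)e_1-e_2+2e_1(e_1-e_2)+e_2^2+(3-2e_1)e_3\ge0.$$

It remains to show that $H\ge0$. Put $h=e_1/3$ and $\Delta=3h^2-e_2\ge0$, and let $H_0$ be the value of $H$ at $(h,h,h)$. Then

$$H-H_0=6h(1-h)\Delta+\Delta^2+(3-6h)(e_3-h^3).$$

For $h\ge1/2$ this is nonnegative, since $e_3\le h^3$. For $h\le1/2$ we use Schur's inequality $9e_3\ge4e_1e_2-e_1^3$, which reads $e_3-h^3\ge-4h\Delta/3$. It gives $H-H_0\ge(2h+2h^2)\Delta+\Delta^2\ge0$. Finally,

$$H_0=3(1-h)\Bigl(\frac27-h(2-4h+h^2)\Bigr).$$

For $h\le1/2$ we have $h(2-4h+h^2)\le h(2-7h/2)\le2/7$. For $1/2\le h\le1$ we have $2-4h+h^2\le1/4$. Hence $H_0\ge0$. □

We now sum over triples. Let $y_{uv}$ and $t_{uvw}$ be defined for all $u,v,w\in W$, not necessarily distinct. Assume that they are symmetric in their indices, with $y_{uu}=1$ and $t_{uvv}=y_{uv}$. We use the conditions

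$$0\le t_{uvw}\le y_{uv},\qquad y_{uv}+y_{uw}+y_{vw}-2t_{uvw}\le1\qquad(u,v,w\in W),\tag{4}$$

$$\sum_{w\in W}\sigma_{vw}t_{uvw}\ge0\qquad(u,v\in W).\tag{5}$$

Let $\mathbb E_u$ be the linear functional on polynomials of degree at most two given by

$$\mathbb E_u1=1,\qquad \mathbb E_uX_v=y_{uv},\qquad \mathbb E_u[X_vX_w]=t_{uvw}.$$

Let $f_{uv},g_{uv}$ be the weights of the pair $uv$. Put $h_u=\sum_vf_{uv}X_v$ and $\operatorname{Var}_u=\mathbb E_u[h_u^2]-(\mathbb E_uh_u)^2$.

**Lemma 2.** *Conditions* (4) *and* (5) *imply*

$$\sum_{u\in W}\mathbb E_u\Phi\ge\frac12\sum_{u\in W}\operatorname{Var}_u.$$

*Proof.* Apply Lemma 1 to the pairs $vw,uw,uv$ with $t=t_{uvw}$, and sum over $(u,v,w)\in W^3$. By symmetry, the three values of $i$ contribute equally. So the total contribution of $i=1$ is nonnegative.

We have $\varphi_1=A_{vw}(y_{uv}+y_{uw})+B_{vw}t_{uvw}$, which vanishes for $v=w$. By (1), the terms $\varphi_1$ add up to $2\sum_u\mathbb E_u\Phi$. The terms $f_2f_3C_1$ add up to $\sum_u\operatorname{Var}_u$. The terms $tg_1(\sigma_2+\sigma_3)$ add up to

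$$2\sum_{v,w}g_{vw}\sum_u\sigma_{uw}t_{uvw},$$

which is nonnegative by (5). □

### 3.2. The Case of Fixed $p$

Consider the following linear program $\mathrm{LP}(W)$. It has a variable $x_S\ge0$ for each feasible set $S\subseteq W$. Put

$$y_{uv}=\sum_{S\supseteq\{u,v\}}x_S,\qquad t_{uvw}=\sum_{S\supseteq\{u,v,w\}}x_S.$$

The program minimizes $b_y(W)$ subject to

$$\sum_{S\ni v}x_S=1\quad(v\in W),\qquad\sum_{S:\ |S\cap U|\ge2}x_S\le1\quad(U\subseteq W,\ |U|=3).\tag{6}$$

Denote its optimal value by $\mathrm{lp}(W)$. Every partition into feasible sets satisfies (6), so $\mathrm{lp}(V)\le d(G,M^*)$.

This is the cluster LP of [7, 13] with standard set packing inequalities for triples added. Without them, weight $1/p$ on every $p$-subset of $K_{p+1}$ would give the value $(p+1)/2$, whereas $d(K_{p+1},M^*)=p$.

**Lemma 3.** *For every optimal solution $x$ of $\mathrm{LP}(W)$, $W\ne\varnothing$, there is a set $T$ with $x_T>0$ and $c(T)\le\frac75b_y(T)$.*

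*Proof.* For distinct $u,v,w$, the quantity $y_{uv}+y_{uw}+y_{vw}-2t_{uvw}$ is the second sum in (6). If two of the vertices coincide, it equals $1$. So (4) holds.

Suppose that $x_S>0$, $v\in S$, and $\sum_{w\in S\setminus\{v\}}\sigma_{vw}<0$. Remove the weight of $S$ and add it to both $S\setminus\{v\}$ and $\{v\}$. This preserves (6) and decreases the objective, a contradiction. Hence $\sum_{w\in S}\sigma_{vw}\ge0$ whenever $x_S>0$ and $v\in S$. Multiplying by $x_S$ and summing over $S\supseteq\{u,v\}$ gives (5).

Here $\mathbb E_u$ is the expectation for a random set $S\ni u$ drawn with probability $x_S$, so $\operatorname{Var}_u\ge0$. Lemma 2 gives $\sum_Sx_S|S|\,\Phi(S)\ge0$. Thus $\Phi(T)\ge0$ for some $T$ with $x_T>0$. □

**Algorithm $B_1$.**

*Input:* a graph $G=(V,E)$.

*Step 1.* Put $W=V$.

*Step 2.* Solve $\mathrm{LP}(W)$ and choose a set $T$ as in Lemma 3.

*Step 3.* Make $T$ a cluster of $M$ and delete it from $W$. If $W\ne\varnothing$, return to Step 2.

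*End.*

**Theorem 3.** *Algorithm $B_1$ is deterministic, runs in time $n^{O(p)}$, and returns $M\in\mathcal M^{1,p}(V)$ with*

$$d(G,M)\le\frac75\,\mathrm{lp}(V)\le\frac75\,d(G,M^*).$$

*Proof.* Given an optimal solution of $\mathrm{LP}(W)$, move the weight of each $S$ to $S\setminus T$ and discard the empty set. The result satisfies (6) on $W\setminus T$ and has the same values $y_{uv}$ there. Hence $\mathrm{lp}(W\setminus T)\le\mathrm{lp}(W)-b_y(T)$, and so

$$c(T)\le\tfrac75\bigl(\mathrm{lp}(W)-\mathrm{lp}(W\setminus T)\bigr).$$

Summing over the iterations proves the bound. The algorithm solves at most $n$ linear programs of size $n^{O(p)}$. □

### 3.3. The General Case

Now let $p$ be part of the input. Fix a rational $\varepsilon\in(0,1]$ and put

$$\delta=\frac{\varepsilon}{10},\qquad L=\lceil660^2\delta^{-8}\rceil,\qquad\alpha=\frac75\Bigl(1+\frac\delta2\Bigr),\qquad\theta=\frac\delta n.$$

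For the analysis we perturb the objective. In a partition of $W$ into feasible sets, give each missing edge inside a cluster the weight $(1+\delta)^2$. Give each edge between clusters the weight $1+k\delta$, where $k\in\{0,1,2\}$ is the number of its ends lying in clusters of size at least two. Let $\omega(W)$ be the minimum total weight, and let $\mathcal C_W$ be a partition attaining it. The algorithm does not compute $\mathcal C_W$. All weights lie in $[1,(1+\delta)^2]$, so

$$\omega(V)\le(1+\delta)^2d(G,M^*).\tag{7}$$

Let $y^*$ be the indicator of lying in a common cluster of $\mathcal C_W$. Restricting $\mathcal C_W$ to $W\setminus T$ removes the disagreements that meet $T$ and increases no other weight. Therefore

$$\omega(W\setminus T)\le\omega(W)-b_{y^*}(T).\tag{8}$$

Let $N[u]$ be the closed neighborhood of $u$ in $G[W]$, and put $D_u=|N[u]|$. Let $\Gamma(u)$ consist of $u$ and all $v\in W$ such that

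$$\bigl|\{w\in N[u]\cap N[v]:\ D_w\le6D_u/\delta\}\bigr|\ge\delta^2D_u/9.$$

**Lemma 4.** *For every $u\in W$ we have $|\Gamma(u)|\le55D_u/\delta^3$. The cluster $S$ of $\mathcal C_W$ containing $u$ satisfies $S\subseteq\Gamma(u)$ and $\sum_{w\in S}\sigma_{uw}\ge0$.*

*Proof.* There are at most $6D_u^2/\delta$ pairs $(w,v)$ with $w\in N[u]$, $D_w\le6D_u/\delta$, and $v\in N[w]$. Hence $|\Gamma(u)|\le1+54D_u/\delta^3$.

The assertions about $S$ are trivial for $|S|=1$, so let $|S|\ge2$. Suppose that $v\in S$ has $i$ neighbors and $j$ nonneighbors in $S\setminus\{v\}$, and $o$ neighbors outside $S$. Making $v$ a singleton changes the total weight by at most $(1+\delta)i-(1+\delta)^2j-\delta o$. This quantity must be nonnegative, so $i\ge(1+\delta)j$ and $o\le2i/\delta$. Thus every $v\in S$ satisfies

$$\sum_{w\in S}\sigma_{vw}\ge0,\qquad j\le\frac{|S|}{2+\delta},\qquad\frac{|S|}2\le D_v\le\frac{3|S|}\delta.$$

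It follows that, for $v\in S$,

$$|S\cap N[u]\cap N[v]|\ge|S|-\frac{2|S|}{2+\delta}\ge\frac{\delta|S|}3\ge\frac{\delta^2D_u}9.$$

Every $w\in S$ has $D_w\le3|S|/\delta\le6D_u/\delta$. Hence $v\in\Gamma(u)$. □

We next define a relaxation of Sherali–Adams type. It has a variable $z_U$ for each $U\subseteq W$ with $1\le|U|\le L+3$, representing the event that $U$ lies in one cluster. Put $y_{uv}=z_{\{u,v\}}$ and $t_{uvw}=z_{\{u,v,w\}}$.

Products of polynomials are reduced by the rule $X_v^2=X_v$. We extend $\mathbb E_u$ to degree $L+2$ by

$$\mathbb E_u\prod_{v\in U}X_v=z_{U\cup\{u\}}.$$

A *conjunction of length $k$* is a product of $k$ factors of the form $X_v$ or $1-X_v$. Let $\mathcal R(W)$ be given by the equations $z_{\{u\}}=1$, conditions (4) and (5), and the following constraints for all $u\in W$:

$$\mathbb E_uJ\ge0\quad\text{for all conjunctions $J$ of length at most }L+2,\tag{9}$$

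$$\mathbb E_u\Bigl[J\cdot\Bigl(p-\sum_vX_v\Bigr)\Bigr]\ge0\quad\text{for all conjunctions $J$ of length at most }L,\tag{10}$$

$$y_{uv}=0\quad\text{for all }v\notin\Gamma(u).\tag{11}$$

This is a linear system of size $n^{O(L)}$. If $J$ is a conjunction, then $1-J$ is a sum of conjunctions of no greater length. So (9) implies $0\le z_U\le1$, and $\mathcal R(W)$ is a polytope. By Lemma 4, it contains the 0–1 point corresponding to $\mathcal C_W$.

**Lemma 5.** *Given a rational point $z\in\mathcal R(W)$, $W\ne\varnothing$, one can find a feasible set $T$ with $c(T)\le\alpha b_y(T)$ in time polynomial in $n^L$ and the encoding length of $z$.*

*Proof.* Put

$$m_u=\sum_vy_{uv},\qquad\lambda_u=\sum_v\ell_{uv},\qquad\Psi(X)=\Phi(X)+\delta\sum_v\lambda_vX_v.$$

Since $\sum_{v\in T}\lambda_v\le2b_y(T)$, it suffices to find a feasible $T$ with $\Psi(T)\ge0$.

*Conditioning.* Fix $u$. For a conjunction $J$ of length at most $L$ with $\mathbb E_uJ>0$, write $\mathbb E_u[P\mid J]=\mathbb E_u[PJ]/\mathbb E_uJ$ and

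$$\xi^J_v=\mathbb E_u[X_v\mid J],\qquad C^J_{vw}=\mathbb E_u[X_vX_w\mid J]-\xi_v^J\xi_w^J.$$

By (9), for any two vertices these are the means and the covariance of two 0–1 random variables. We have $\xi^J_u=1$, and (10) gives $\sum_v\xi^J_v\le p$.

By (9), $0\le\mathbb E_u[JX_v]\le y_{uv}$. So (11) implies that $C^J$ vanishes outside $\Gamma(u)\times\Gamma(u)$. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the entrywise norms of a matrix. Then $\|C^J\|_1\le|\Gamma(u)|\,\|C^J\|_2$.

Suppose $C^J_{ww}>0$, and split $J$ into $JX_w$ and $J(1-X_w)$. Both parts have positive $\mathbb E_u$-value. On average, the split reduces the trace of the covariance matrix by $\sum_v(C^J_{vw})^2/C^J_{ww}$. Averaging over $w$ with weights $C^J_{ww}$ shows that the best $w$ gives a reduction of at least $\|C^J\|_2^2/\operatorname{tr}C^J$.

Start with the family $\mathcal J_0=\{1\}$. For $k<L$, obtain $\mathcal J_{k+1}$ by splitting each $J\in\mathcal J_k$ on its best vertex. If $\operatorname{tr}C^J=0$, then $C^J=0$; we leave such a $J$ unchanged and read the above ratio as $0$. The members of each family sum to the polynomial $1$, so the numbers $\mathbb E_uJ$ form a probability distribution on it. Denote averaging with respect to this distribution by $\langle\cdot\rangle$.

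The average trace is nonnegative and nonincreasing in $k$. Its initial value is

$$\tau=\sum_vy_{uv}(1-y_{uv})\le\min\{m_u,\lambda_u\}.$$

Hence some $\mathcal J_k$ with $k<L$ satisfies $\langle\|C^J\|_2^2/\operatorname{tr}C^J\rangle\le\tau/L$. Fix this family for the vertex $u$. The Cauchy–Schwarz inequality gives $\langle\|C^J\|_2\rangle\le\tau/\sqrt L$.

Also $D_u\le m_u+\lambda_u$, so $D_u\tau\le2m_u\lambda_u$. By Lemma 4 and the choice of $L$,

$$\mu_u:=\langle\|C^J\|_1\rangle\le\frac{110\,m_u\lambda_u}{\delta^3\sqrt L}\le\frac\delta6\,m_u\lambda_u.\tag{12}$$

The quantity $\operatorname{Var}_u$ equals $\langle\sum_{v,w}f_{uv}f_{uw}C^J_{vw}\rangle$ plus the variance of $\mathbb E_u[h_u\mid J]$ over $J$. Since $|f_{uv}|\le2$, we have $\operatorname{Var}_u\ge-4\mu_u$. Lemma 2 now yields

$$\sum_u\mathbb E_u\Psi\ge\delta\sum_um_u\lambda_u-2\sum_u\mu_u.\tag{13}$$

*Rounding.* Consider the function

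$$\Psi'(\xi)=\Psi(\xi)-4\sum_v\xi_v(1-\xi_v)$$

on $[0,1]^W$. It is convex in each coordinate. Since $|B_{vw}|<8$, it is also convex along every line on which two coordinates vary with constant sum.

Start at $\xi^J$. While two coordinates are fractional, vary them with constant sum and move to the better end of the resulting segment of the cube. If one fractional coordinate remains, replace it by the better of $0$ and $1$. The value of $\Psi'$ never decreases.

The result is a set $T_{u,J}$ containing $u$, of size at most $\lceil\sum_v\xi^J_v\rceil\le p$. By (1),

$$
\Psi(T_{u,J})\ge\Psi'(\xi^J)=\mathbb E_u[\Psi\mid J]-\frac12\sum_{v\ne w}B_{vw}C^J_{vw}-4\operatorname{tr}C^J\ge\mathbb E_u[\Psi\mid J]-4\|C^J\|_1.
$$

Averaging over $J$, summing over $u$, and using (13) and (12), we obtain

$$\sum_u\langle\Psi(T_{u,J})\rangle\ge\delta\sum_um_u\lambda_u-6\sum_u\mu_u\ge0.$$

So $\Psi\ge0$ on one of the at most $n2^L$ sets $T_{u,J}$. All of them can be computed within the stated time. □

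Conditions (5) and (11) need not survive the removal of a cluster, so the proof of Theorem 3 does not apply to $\mathcal R(W)$. Instead, we find a single random cluster that is good for all points of $\mathcal R(W)$, including the unknown point given by $\mathcal C_W$.

**Lemma 6.** *For $W\ne\varnothing$, one can sample in time $n^{O(L)}$ a feasible set $T$ such that*

$$\mathbf E\bigl[c(T)-\alpha b_y(T)\bigr]\le2\theta\qquad\text{for every }z\in\mathcal R(W).$$

*Proof.* Let $Q$ be the set of $z\in\mathcal R(W)$ satisfying the linear inequalities $c(T)-\alpha b_y(T)\ge\theta$ for all feasible $T$. For any rational point we can find a violated constraint of $Q$: first check the constraints of $\mathcal R(W)$, and if they hold, apply Lemma 5. In particular, $Q$ is empty.

The ellipsoid method decides whether a rational polyhedron given by a separation oracle is empty, in oracle time polynomial in the dimension and in a bound on the encoding length of each defining inequality [18, Section 6.4]. Run it on $Q$, and let $\mathcal T$ be the family of the $n^{O(L)}$ sets returned by the oracle.

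All answers of the oracle remain valid for the polytope defined by $\mathcal R(W)$ and the inequalities for $T\in\mathcal T$ alone. So that polytope is empty as well, which means that

$$\max_{z\in\mathcal R(W)}\ \min_{T\in\mathcal T}\bigl(c(T)-\alpha b_y(T)\bigr)<\theta.$$

The left side is the value of a linear program of size $n^{O(L)}$. An optimal dual solution gives a probability distribution $\pi$ on $\mathcal T$ with

$$\sum_{T\in\mathcal T}\pi_T\bigl(c(T)-\alpha b_y(T)\bigr)<\theta\qquad\text{for all }z\in\mathcal R(W).$$

Since $|c(T)-\alpha b_y(T)|\le n^2$, we can replace $\pi$ by a distribution with dyadic probabilities of polynomial length, changing each of these sums by at most $\theta$. We draw $T$ from that distribution. □

**Algorithm $B_2$.**

*Input:* a graph $G=(V,E)$ and an integer $p$.

*Step 1.* If $G\in\mathcal M^{1,p}(V)$, return $M=G$. Otherwise put $W=V$.

*Step 2.* Construct $\mathcal R(W)$ and draw a set $T$ as in Lemma 6.

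*Step 3.* Make $T$ a cluster of $M$ and delete it from $W$. If $W\ne\varnothing$, return to Step 2.

*End.*

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1]$. For every graph $G$ and every $p$, Algorithm $B_2$ runs in time $n^{O(\varepsilon^{-8})}$, always returns a graph $M\in\mathcal M^{1,p}(V)$, and satisfies*

$$\mathbf E\,d(G,M)\le\Bigl(\frac75+\varepsilon\Bigr)d(G,M^*).$$

*Proof.* Feasibility and the running time follow from Lemma 6. By Step 1 we may assume $d(G,M^*)\ge1$.

We show by induction on $|W|$ that the expected total cost of the iterations starting from $W$ is at most $\alpha\omega(W)+2\theta|W|$. This is clear for $W=\varnothing$. Otherwise, by the induction hypothesis and (8), the expected cost is at most

$$
\mathbf E\bigl[c(T)+\alpha\omega(W\setminus T)\bigr]+2\theta(|W|-1)
\le\alpha\omega(W)+\mathbf E\bigl[c(T)-\alpha b_{y^*}(T)\bigr]+2\theta(|W|-1).
$$

The point of $\mathcal C_W$ lies in $\mathcal R(W)$, so the middle term is at most $2\theta$ by Lemma 6. This completes the induction.

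Take $W=V$. By (7) and $\delta\le1/10$,

$$
\mathbf E\,d(G,M)\le\frac75\Bigl(1+\frac\delta2\Bigr)(1+\delta)^2d(G,M^*)+2\delta
\le\Bigl(\frac75(1+3\delta)+2\delta\Bigr)d(G,M^*).
$$

The last coefficient is less than $7/5+\varepsilon$. □

**Corollary.** *For every fixed $\varepsilon>0$, a solution of Problem $\mathbf A^{1,p}$ with $d(G,M)\le(7/5+\varepsilon)\,d(G,M^*)$ can be found in polynomial time with probability at least $1-2^{-n}$.*

*Proof.* We may assume that $\varepsilon$ is rational and at most $1$. By Markov's inequality, one run of Algorithm $B_2$ with parameter $\varepsilon/2$ succeeds with probability at least $\varepsilon/5$. Take the best of $\lceil5n/\varepsilon\rceil$ independent runs. □

We do not claim that $7/5$ is tight. However, the constant in Lemma 3 cannot be lowered below $4/3$.

**Remark.** Let $G$ be the cycle on six vertices and let $p\ge2$. Let $x$ be the average of the two perfect matchings, so that $b_y(V)=3$.

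Consider a set $T$ of $k$ vertices spanning $i$ edges. Then $i\le k-1$, unless $k=i=6$. As a cluster, $T$ saves $2i-\binom k2\le k/2$ disagreements compared with singletons. Hence $\mathrm{lp}(V)\ge6-3$, and $x$ is optimal.

Moreover, $c(T)=2k-3i+\binom k2$ and $b_y(T)=k-i/2$. Therefore

$$3c(T)-4b_y(T)=\frac{3k^2+k}2-7i.$$

For $k\le5$ this is at least $(k-2)(3k-7)/2\ge0$, and for $k=6$ it equals $15$. So $c(T)\ge\frac43b_y(T)>0$ for every feasible $T$.

## REFERENCES

1. V. P. Il'ev, S. D. Il'eva, and A. A. Navrotskaya, "Graph Clustering with a Constraint on Cluster Sizes," J. Appl. Indust. Math. **10** (3), 341–348 (2016).
2. N. Bansal, A. Blum, and S. Chawla, "Correlation Clustering," Mach. Learn. **56**, 89–113 (2004).
3. M. Charikar, V. Guruswami, and A. Wirth, "Clustering with Qualitative Information," J. Comput. Syst. Sci. **71** (3), 360–383 (2005).
4. N. Ailon, M. Charikar, and A. Newman, "Aggregating Inconsistent Information: Ranking and Clustering," J. ACM **55** (5), 1–27 (2008).
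5. V. Cohen-Addad, E. Lee, and A. Newman, "Correlation Clustering with Sherali–Adams," in *Proc. FOCS* (2022).
6. V. Cohen-Addad, E. Lee, S. Li, and A. Newman, "Handling Correlated Rounding Error via Preclustering: A 1.73-Approximation for Correlation Clustering," in *Proc. FOCS* (2023).
7. N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, and L. Vogl, "Understanding the Cluster LP for Correlation Clustering," arXiv:2404.17509; preliminary version in *Proc. STOC* (2024).
8. D. García-Soriano and A. Schohn, "Approximate Dual Separation for the Cluster LP: A 1.387-Approximation for Correlation Clustering," arXiv:2607.27829.
9. S. Azizeddin and E. Kipouridis, "Correlation Clustering Beyond the Integrality Gap of the Cluster LP," arXiv:2612.40007.
10. G. J. Puleo and O. Milenkovic, "Correlation Clustering with Constrained Cluster Sizes and Extended Weights Bounds," SIAM J. Optim. **25** (2015); arXiv:1411.0547.
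11. S. Ji, Y. Cheng, J. Tan, and Z. Zhao, "An Improved Approximation Algorithm for the Capacitated Correlation Clustering Problem," Int. J. Found. Comput. Sci. (2024).
12. A. Kononov and V. Il'ev, "Approximation Algorithms for the Cluster Editing Problem with Small Clusters," Discrete Optim. **57**, 100900 (2025).
13. C. Ma, G. Chen, Y. Chen, G. Lin, J. Ma, and L. Wang, "Improved Approximation Algorithms for Capacitated Cluster Editing," arXiv:2611.05916.
14. B. Barak, P. Raghavendra, and D. Steurer, "Rounding Semidefinite Programming Hierarchies via Global Correlation," in *Proc. FOCS* (2011).
15. P. Raghavendra and N. Tan, "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," in *Proc. SODA* (2012).
16. A. A. Ageev and M. I. Sviridenko, "Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee," J. Comb. Optim. **8**, 307–328 (2004).
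17. R. Carr and S. Vempala, "Randomized Metarounding," Random Structures Algorithms **20** (3), 343–352 (2002).
18. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).
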